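# Positive Decomposition and Optimal Random Features for Non-Stationary Kernels via Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

An indefinite kernel has a reproducing kernel Kreĭn space exactly when it is a difference of two positive definite kernels. The known explicit, sharp tests for such a positive decomposition use a Fourier transform, and so require invariance under a group. We give a necessary and sufficient condition that requires no invariance. It applies to kernels that are smooth apart from power-type singularities along analytic submanifolds transverse to both arguments. A decomposition exists if and only if $2p>r$ at every singularity, where $p$ is its order and $r$ is the rank of a restricted mixed Hessian. Together with the codimension, these numbers also determine, up to constants, the smallest error that any scheme with $s$ random features can achieve. The obstruction is local. It shows that the usual optimal transport and time warping kernels have no Kreĭn space, except possibly for the smallest inputs.

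## 1 Introduction

Many similarity functions come from thresholding a score or from finding the best alignment of two objects. Examples include truncated distance kernels [8] and kernels built on dynamic time warping (DTW) [5], the earth mover's distance [6] and geodesic distances [7]. They are rarely positive definite (PD), and most are not stationary.

The standard framework for them is a reproducing kernel Kreĭn space (RKKS) [2, 3]. It presupposes a *positive decomposition* $k=k_+-k_-$ with $k_\pm$ PD. Liu, Huang, Chen and Suykens [1] asked how to tell whether a given kernel has one. For stationary kernels they proposed to check that the Fourier transform is a finite signed measure, and they sampled that measure to obtain unbiased random features. Da Costa et al. [4] restated the question as their Problem 1 and studied invariant kernels on homogeneous spaces. Neither approach applies without a group, and neither says how many features are necessary.

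We replace the Fourier transform by the geometry of the set where the kernel is not smooth. Our contributions are as follows.

- In Section 3.1 we prove that a kernel with clean singularities (Definition 3.1) has a positive decomposition if and only if each singularity satisfies $2p>r$. The rank need not be constant or maximal.
- In Section 3.2 we determine the optimal error of $s$ random features for these kernels. The lower bound covers all data-independent feature maps, biased or not. The Monte Carlo rate $s^{-1/2}$ is attainable exactly when a decomposition exists.
- In Section 4 we apply the test. Earth mover's kernels fail it for two points in the plane, and DTW kernels fail it for series of length five. Among irreducible symmetric spaces of compact type, the geodesic Gaussian kernel passes only on spheres and $\mathbb{RP}^2$.

## 2 Preliminaries and Related Works

Throughout, $\mathcal X$ is a real-analytic manifold of dimension $d$, such as $\mathbb R^d$ or a sphere. The kernel $k$ on $\mathcal X$ is continuous, real and symmetric. Constants $c,C,C_M$ may depend on the kernel.

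### 2.1 Kreĭn spaces and the factorization norm

The kernel $k$ has an RKKS if and only if it has a positive decomposition [9]. We impose no regularity on $k_\pm$.

For any complex kernel $K$, let $\gamma(K)$ be the infimum of $\sup_x\|\alpha(x)\|\sup_y\|\beta(y)\|$ over factorizations $K(x,y)=\langle\alpha(x),\beta(y)\rangle$ by Borel maps into a separable Hilbert space. This norm is countably subadditive, and it is submultiplicative for pointwise products. The rank of $K$ is the least number of products $u(x)v(y)$ that sum to $K$. Put
$$\gamma_N(K)=\inf\{\gamma(K-F):\operatorname{rank}F\le N\}.$$
Fourier series show that, uniformly for $K$ in a bounded subset of $C_c^\infty$,
$$\gamma(K)\le C,\qquad \gamma_N(K)\le C_MN^{-M}\quad\text{for every }M.\tag{2.1}$$

**Lemma 2.1** (cf. [10]). (i) If $k(x,y)=\langle\alpha(x),\beta(y)\rangle$, then $k$ has a positive decomposition. If $\gamma(k)<\infty$, one can take $k_\pm(x,x)\le2\gamma(k)$.

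(ii) If $\gamma(k)$ is finite on every product of compact sets, then $k$ has a positive decomposition.

*Proof.* (i) Take $k_\pm(x,y)=\frac14\operatorname{Re}\langle(\alpha\pm\beta)(x),(\alpha\pm\beta)(y)\rangle$. For the bound, first balance the norms of $\alpha$ and $\beta$.

(ii) Partition $\mathcal X$ into relatively compact sets $\mathcal X_i$, and write $k=\langle\alpha_{ij},\beta_{ij}\rangle$ on $\mathcal X_i\times\mathcal X_j$. Rescale so that $\|\alpha_{ij}\|\le2^{-j}$ if $j\ge i$, and $\|\beta_{ij}\|\le2^{-i}$ if $i>j$. Extend these maps by zero. Their direct sums converge pointwise, and (i) applies. ∎

### 2.2 Definable sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, which is generated by polynomials and by analytic functions restricted to closed cubes. We use cell decomposition and definable choice [11]. We also use that the connected components of the sets in a definable family are bounded in number and form a definable family [11].

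A self-map of $(0,1)^q$ is *cellular* if its $i$th component depends only on the first $i$ variables and increases strictly in the $i$th.

**Theorem 2.2** (Yomdin–Gromov parametrization, in the form of [12]). Let $G$ be a bounded definable map on $(0,1)^q$, and let $M\ge1$. There are finitely many definable cellular maps $\phi$ whose images cover $(0,1)^q$ up to a null set, such that $\phi$ and $G\circ\phi$ are bounded in $C^M$.

### 2.3 Oscillatory integrals

For a map $\rho(x,y)$ with values in $\mathbb R^m$ and for $\theta\in\mathbb R^m$, define the bordered matrix
$$\mathcal M(x,y,\theta)=\begin{pmatrix}(\theta\cdot\rho)_{xy}&\rho_x^\top\\ \rho_y&0\end{pmatrix}.$$

**Theorem 2.3** (Hörmander [13, Theorem 25.3.1]). Let $\rho$ be smooth near $z\in\mathbb R^n\times\mathbb R^n$, with $\rho(z)=0$ and $\mathcal M(z,\theta_0)$ invertible for some $\theta_0\ne0$. Let $b$ be supported in a sufficiently small conic neighborhood of $(z,\theta_0)$ and satisfy
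$$|\partial_{x,y}^\alpha\partial_\theta^\beta b|\le C_{\alpha\beta}(1+|\theta|)^{(n-m)/2-|\beta|}.$$
Then the operator with kernel $\int e^{i\theta\cdot\rho(x,y)}b(x,y,\theta)\,d\theta$ is bounded on $L^2(\mathbb R^n)$. For fixed $\rho$, its norm is controlled by finitely many $C_{\alpha\beta}$.

### 2.4 Related works

Schwartz [9] gave an abstract majorization criterion. Analytic kernels are covered in [15], and sufficiently smooth ones by the estimates of Birman and Solomyak [14]. In our notation, smoothness alone gives the sufficient condition $2p>d-m$, which is sharp only when $r$ is maximal.

The necessity proof in [1] takes $k_\pm$ to be stationary. Without that restriction, the condition for stationary kernels is local membership in the Fourier algebra, as Shulman, Todorov and Turowska showed in the measurable setting [10, Theorem 7.8]. For $(1-\|x-y\|^2)_+^p$ this gives the classical Bochner–Riesz index [17].

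The curvature below is the rotational curvature of Phong and Stein [17]. Parcet, de la Salle and Tablate [16] proved, under the same transversality assumption as ours, that its vanishing characterizes locally bounded idempotent Schur multipliers on Schatten classes. For multidimensional scaling, spherical harmonics show that the relevant operator is trace class on spheres [18] but not on $\mathbb{RP}^d$ for odd $d>1$ [19].

Random Fourier features [20] were extended to signed measures in [1, 21, 22]. Lower bounds that compare trace norm, Frobenius norm and rank are standard; see [23] for attention kernels.

Our proofs borrow three further ideas. Localization at scale $\lambda^{-1/2}$ follows Seeger, Sogge and Stein [24]. Lemma A.1 is a non-stationary analogue of the constancy of Hessian rank along rulings [25]. Keeping low frequencies, sampling intermediate ones and dropping the rest is familiar from sparse trigonometric approximation [26].

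## 3 Model

### 3.1 A criterion for positive decomposition

**Definition 3.1.** The kernel $k$ has a *singularity of type $(p,m,r)$* at $z_0=(x_0,y_0)$ if, near $z_0$,
$$k=k_0+k_1\,h(\rho),\tag{3.1}$$
where all functions are real and the following conditions hold.

1. The functions $k_0,k_1$ are $C^\infty$, and $k_1(z_0)\ne0$.
2. The profile $h:\mathbb R^m\to\mathbb R$ is positively homogeneous of degree $p>0$, smooth away from $0$, and not a polynomial.
3. The map $\rho$ is analytic, $\rho(z_0)=0$, and both $\rho_x$ and $\rho_y$ have rank $m$.
4. The *curvature rank* $r$ is the largest rank of the bilinear forms
$$\mathcal B_{z,\theta}(u,v)=u^\top(\theta\cdot\rho)_{xy}(z)\,v,\qquad u\in\ker\rho_x(z),\quad v\in\ker\rho_y(z).$$
Here $\theta\in\mathbb R^m$, and $z$ ranges over a connected neighborhood $S$ of $z_0$ in $\{\rho=0\}$.

We say that $k$ has *clean singularities* if every point near which $k$ is not $C^\infty$ is a singularity of some type.

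Typical profiles are $u_+^p$ and $\|u\|$. Since $\operatorname{rank}\mathcal M=2m+\operatorname{rank}\mathcal B$, finding $r$ requires only a matrix rank. By analyticity, the rank $r$ is attained on an open subset of $S\times\mathbb R^m$ of full measure. It may drop elsewhere.

**Theorem 3.2.**

(i) **Obstruction:** If $k$ has one singularity with $2p\le r$, then $k$ has no positive decomposition, whatever its behavior elsewhere.

(ii) **Existence:** A kernel with clean singularities has a positive decomposition if and only if $2p>r$ at each of them.

*Proof.* See Appendices B and C. ∎

**Remark.** In case (i), no reproducing kernel Hilbert space contains all the functions $k(\cdot,y)$. Otherwise the reproducing property and Lemma 2.1(i) would give a decomposition. Thus no PD surrogate has a function space containing every predictor built from $k$.

Sufficiency rests on the following estimate for a single scale.

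**Proposition 3.3.** Let $\rho$ be as in Definition 3.1, and let $\chi\in C_c^\infty$ be supported sufficiently near $z_0$. Let $H(u)=\int e^{i\theta\cdot u}\sigma(\theta)\,d\theta$ with $\sigma\in C_c^\infty(\mathbb R^m)$. Then $T_\lambda=\chi\,H(\lambda\rho)$ satisfies, for all $\lambda,t\ge1$ and all $M$,
$$\gamma(T_\lambda)\le C\lambda^{r/2},\qquad \gamma_{t\lambda^{m+r}}(T_\lambda)\le C_M\,t^{-M}\lambda^{r/2}.$$

*Proof.* See Appendix A. ∎

The difficulty lies where the rank drops, because the constant-rank normal forms are unavailable there. We show that the set of maximal rank splits exactly into rectangles in phase space. These rectangles can be parametrized with bounded derivatives all the way to the degenerate set.

### 3.2 Randomized feature map

A *scheme with $s$ features* is a jointly measurable random kernel $\tilde k(x,y)=\sum_{i=1}^su_i(x)v_i(y)$. Its law may depend on $k$ in any way. For compact $\mathcal D\subset\mathcal X$, define
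$$\varepsilon_s(k)=\inf_{\tilde k}\ \sup_{x,y\in\mathcal D}\big(\mathbb E|k(x,y)-\tilde k(x,y)|^2\big)^{1/2},$$
and put
$$\mathcal E_{p,m,r}(s)=\begin{cases}s^{-\frac{2p+m}{2r+2m}},&2p>r,\\ s^{-1/2}\log s,&2p=r,\\ s^{-p/r},&2p<r.\end{cases}$$

**Theorem 3.4.** The following hold for all large $s$.

(i) **Lower bound:** If $k$ has a singularity of type $(p,m,r)$ in the interior of $\mathcal D\times\mathcal D$, then $\varepsilon_s(k)\ge c\,\mathcal E_{p,m,r}(s)$.

(ii) **Approximation:** Suppose that $k$ has clean singularities, at least one of which lies in $\mathcal D\times\mathcal D$. Then $\varepsilon_s(k)\le C\max\mathcal E_{p,m,r}(s)$, where the maximum is over the types occurring in $\mathcal D\times\mathcal D$. If all of them satisfy $2p>r$, the estimator can be taken unbiased.

In particular, the two bounds match when $\mathcal D=\mathcal X$ is compact.

*Proof.* See Appendices B and C. ∎

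**Remark.** For a kernel with clean singularities on a compact manifold, the following are therefore equivalent:

- a positive decomposition exists;
- some scheme with finitely many features is unbiased and has bounded variance;
- $\varepsilon_s(k)=O(s^{-1/2})$.

The second statement implies the third by averaging independent copies.

> **Algorithm 1: Random features of optimal order.**
>
> 1. Localize $k$ and split each singular piece into dyadic scales $2^{-jp}T_{2^j}$.
> 2. If $2p>r$, put low-rank approximations of the scales $2^j\le s^{1/(m+r)}$ into a kernel $F$, and everything else into a remainder $R$. Split the smooth pieces between $F$ and $R$ using (2.1).
> 3. If $2p\le r$, put the scales $2^j\le s^{1/r}$ into $R$ and discard the finer ones.
> 4. Take real symmetric parts, and write $R=R_+-R_-$ by Lemma 2.1.
> 5. Draw independent centered Gaussian fields $g_i^\pm$ with covariances $R_\pm$, and output
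> $$\tilde k(x,y)=F(x,y)+\frac1s\sum_{i=1}^s\big[g_i^+(x)g_i^+(y)-g_i^-(x)g_i^-(y)\big].$$

The output has $O(s)$ features. We make no claim about the cost of computing them for a general $\rho$.

## 4 Examples

**Thresholded scores.** Let $\rho$ be a symmetric analytic score with $\rho_x\ne0$ on its zero set. Then $k=\rho_+^p$ has a positive decomposition if and only if
$$\operatorname{rank}\begin{pmatrix}\rho_{xy}&\rho_x^\top\\ \rho_y&0\end{pmatrix}<2p+2\qquad\text{on }\{\rho=0\}.$$
For $(\langle x,y\rangle-\tau)_+^p$ on the unit sphere of $\mathbb R^q$, with $|\tau|<1$, the condition is $2p>q-2$.

For $(1-\|x-y\|^2/4)_+^p$ on $\mathbb R^d$, it is the classical $2p>d-1$. This kernel is the zero extension of the spherical polynomial kernel used in [1]. The mass computed in [1, Appendix C] is finite in all dimensions because its radial integral omits the factor $\omega^{d-1}$.

**Optimal transport and time warping.** Let $c=\min_\pi c_\pi$ be a minimum over finitely many alignments. Let $k=f(c)$, with $f$ smooth and $f'$ nowhere zero; an example is $k=e^{-c/\tau}$ with any bandwidth.

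Suppose that exactly two costs $c_1,c_2$ are minimal at $z_0$, that they are analytic there, and that $\rho=c_1-c_2$ has $\rho_x,\rho_y\ne0$. Near $z_0$,
$$k=f(c_1)+\frac{f(c_2)-f(c_1)}{c_1-c_2}\,\rho_+ .$$
This is a singularity of type $(1,1,r)$ with $r\ge\operatorname{rank}\rho_{xy}(z_0)-2$.

**Corollary 4.1.** For each cost below, $f(c)$ has a singularity of type $(1,1,r)$ with $r\ge r_0$.

| Cost $c$ | Inputs | $r_0$ |
|---|---|---|
| squared 2-Wasserstein distance | $N\ge2$ equally weighted points in $\mathbb R^q$, $q\ge2$ | $(N-1)q-2$ |
| Euclidean earth mover's distance | the same | $2N-2$ |
| DTW with squared differences | real series of length $N\ge3$ | $N-3$ |

If $r_0\ge2$, the kernel has no RKKS. On a suitable ball of inputs, error $\varepsilon$ then requires at least a constant times $\varepsilon^{-r_0}$ features as $\varepsilon\to0$.

*Proof.* For transport, let $x_1,y_1,\dots,x_N,y_N$ be the consecutive vertices of a regular $2N$-gon. The optimal matchings are exactly the two that use only its sides. Both gradients of $\rho$ are nonzero, because the two sides at a vertex have different directions.

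For squared costs, $\rho$ is a multiple of $\sum_i\langle x_i,y_i-y_{i-1}\rangle$, whose mixed Hessian has rank $(N-1)q$. For unsquared costs, each side contributes a rank-one term, built from its unit normal, to the planar block of $\rho_{xy}$. The two normals at each vertex are independent, so this block has rank $2N$.

For DTW, take $x_1<y_1<x_2<\dots<y_N$ with $(y_i-x_i)^2=N-1$ and $(x_{i+1}-y_i)^2=N-2$. The diagonal path costs $N(N-1)$. A path that uses a cell other than $(i,i)$ or $(i+1,i)$ costs at least $(N+8)(N-2)$, which is larger. A maximal run of $l$ cells $(i+1,i)$ replaces $l-1$ diagonal cells and adds $N-1-l$ to the cost. Hence exactly two paths are optimal, and
$$\rho=\sum_{i=2}^{N-1}(x_i-y_i)^2-\sum_{i=1}^{N-1}(x_{i+1}-y_i)^2.$$
Its derivatives in $x_N$ and $y_1$ are nonzero, and $\rho_{xy}$ has rank $N-1$. ∎

**Piecewise linear costs.** The answer changes when the ground cost is $\ell_1$, because the signed-measure argument of [1] then applies locally. For $u\in[-L,L]^q$,
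$$\max_iu_i=L-\int_{-L}^L\prod_i\mathbf 1_{[0,2L]}(t-u_i)\,dt.$$
The Fourier transform of the integral is bounded by $C(1+|\sum_i\theta_i|)^{-1}\prod_i(1+|\theta_i|)^{-1}$, which is integrable by Young's inequality. So $\gamma$ is locally finite for a maximum of affine functions of $(x,y)$. The same follows for differences of such maxima and for their exponentials. By Lemma 2.1, the truncated $\ell_1$ kernel [8] has an RKKS. So does $e^{-c/\tau}$ for transport or DTW with $\ell_1$ ground cost, at any fixed input size.

**Geodesic Gaussian kernels.** These kernels are decomposable on non-compact symmetric spaces [4]. The compact case is very different.

**Theorem 4.2.** Let $\mathcal X$ be an irreducible symmetric space of compact type, and let $\tau>0$. The kernel $\exp(-\operatorname{dist}(x,y)^2/\tau)$ has a positive decomposition if and only if $\mathcal X$ is a sphere or $\mathbb{RP}^2$.

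*Proof.* See Appendix D. ∎

In particular, it has none on the rotation group $SO(3)$ or on the shape spaces $\mathbb{CP}^q$ with $q\ge2$.

## 5 Conclusion

For kernels with clean singularities, one inequality decides whether an RKKS exists, and three numbers give the optimal random feature rate. The obstruction applies to any continuous kernel, and it rules out several standard alignment kernels. The existence theorem does not cover general crossings of singular sets, non-transverse singular sets, or singular sets that are only $C^\infty$. These cases remain open, as does the efficient computation of the optimal features.

---

Appendix A proves the single-scale estimate. Appendices B and C prove the upper and lower halves of the two main theorems. Appendix D treats symmetric spaces.

## A Proof of Proposition 3.3

### A.1 The conormal manifold

Put $n=m+r$ and $\ell=d-n$. Write $x=(x',x'')$ with $x'\in\mathbb R^m$, and likewise for other vectors. Reorder the coordinates and choose small open cubes $U\ni x_0$, $V\ni y_0$ so that $(x,y'',\rho)$ and $(x'',y,\rho)$ are analytic coordinate systems near the closure of $U\times V$. We assume that $\chi$ is supported in $U\times V$.

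Let $\mathcal P=U\times\{|\xi|<\Theta\}$ and $\mathcal Q=V\times\{|\eta|<\Theta\}$. Let $\Lambda\subset\mathcal P\times\mathcal Q$ consist of the pairs $P=(\bar x,\xi)$, $Q=(\bar y,\eta)$ such that, for some $\theta$,
$$\rho(\bar x,\bar y)=0,\qquad \xi=\rho_x^\top\theta,\qquad\eta=-\rho_y^\top\theta.$$
The radius $\Theta$ is large enough to admit every $\theta\in\operatorname{supp}\sigma$.

Since $\theta=(\rho_{x'}^\top)^{-1}\xi'$, the set $\Lambda$ is the zero set of analytic functions on $\mathcal P\times\mathcal Q$. It is a bounded definable manifold of dimension $2d$, with two global coordinate systems
$$\kappa=(\bar x,\xi',\bar y''),\qquad\tilde\kappa=(\bar x'',\bar y,\eta').$$
The Jacobian between them is bounded above and below in absolute value. Differentiating $\rho=0$ gives
$$\xi\cdot d\bar x=\eta\cdot d\bar y\quad\text{on }\Lambda.\tag{A.1}$$
Let $\omega$ be the exterior derivative of this one-form.

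Let $K_P,K_Q\subset T\Lambda$ be the kernels of $dP$ and $dQ$. A vector in $K_P$ is a variation $(\dot y,\dot\theta)$ in the kernel of $\mathcal M$, and $K_Q$ corresponds in the same way to $\mathcal M^\top$. So both have dimension $d-m-\operatorname{rank}\mathcal B$. Moreover,
$$\ker\omega=K_P\oplus K_Q.$$
Both summands lie in $\ker\omega$, because $\omega$ is a pullback under either projection. Conversely, $T\Lambda$ is Lagrangian for $d\xi\wedge d\bar x-d\eta\wedge d\bar y$. If $(\dot P,\dot Q)\in\ker\omega$, then $(\dot P,0)$ is symplectically orthogonal to $T\Lambda$ and so belongs to it.

Let $\Omega\subset\Lambda$ be the open set of full measure where $\operatorname{rank}\mathcal B=r$. Equivalently, $\omega^n\neq0$ there. On $\Omega$ the distributions $K_P$, $K_Q$ and $\ker\omega$ have constant rank and are involutive. Choose $2n$ independent local first integrals $w$ of $\ker\omega$. Complete them by $a\in\mathbb R^\ell$ to first integrals of $K_P$, and by $b\in\mathbb R^\ell$ to first integrals of $K_Q$. Then $(w,a,b)$ are analytic local coordinates in which $\omega$ involves only $w$, and
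$$P=P(w,a),\qquad Q=Q(w,b).\tag{A.2}$$

For any differentiable map into $\Lambda$ of the form (A.2), Laplace expansion along the rows $(\bar x,\xi')$ gives
$$J:=\det\frac{\partial\kappa}{\partial(w,a,b)}=\sum_If_I(w,a)\,g_I(w,b).\tag{A.3}$$
There are at most $4^d$ terms, and $f_I,g_I$ are signed minors.

### A.2 A partition into rectangles

**Lemma A.1.** Let $(P_0,Q_0)\in\Omega$. Let $A$ be the component of $\{P:(P,Q_0)\in\Omega\}$ containing $P_0$, and let $B$ be the component of $\{Q:(P_0,Q)\in\Omega\}$ containing $Q_0$. Then $A\times B\subset\Omega$. These rectangles form a definable partition of $\Omega$.

*Proof.* The sets $A$ and $B$ are connected analytic manifolds of dimension $\ell$. By (A.2), $A\times B$ lies in $\Lambda$ near $(P_0,Q_0)$. The equations of $\Lambda$ are analytic, so all of $A\times B$ lies in $\Lambda$. We must show that the rank does not drop on it.

Pass to the oriented universal covers of $A$ and $B$, and let $E$ be the unit tangent $2\ell$-vector of their product. The tangent space of $A\times B$ lies in $K_P\oplus K_Q$. Hence $\omega^n$ and the contraction $\iota_Ed\kappa$ are top-degree forms on $T\Lambda/T(A\times B)$, where $d\kappa$ is the coordinate volume form. The second form never vanishes, so
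$$\omega^n=j\,\iota_Ed\kappa$$
defines an analytic function $j$. It is nonzero exactly over $\Omega$.

Near $(P_0,Q_0)$, the function $1/j$ is a constant times $J(w_0,a,b)$, divided by the volume densities of $A$ and $B$ in the coordinates $a$ and $b$. By (A.3), it is a kernel of finite rank there.

Fix any $(P_*,Q_*)$ in the product. By the definition of $A$ and $B$, both $j(P_*,Q_0)$ and $j(P_0,Q_*)$ are nonzero. Choose small neighborhoods $A_0\ni P_0$ and $B_0\ni Q_0$ such that $j$ has no zero on $A_0\times B_0$, $\{P_*\}\times B_0$ or $A_0\times\{Q_*\}$. A maximal invertible submatrix of $1/j$ gives points $P_i\in A_0$, $Q_l\in B_0$ and constants $c_{il}$ with
$$\frac1{j(P,Q)}=\sum_{i,l}\frac{c_{il}}{j(P,Q_l)\,j(P_i,Q)}\qquad\text{on }A_0\times B_0.$$
After clearing denominators, this says that $\prod_lj(P,Q_l)\prod_ij(P_i,Q)$ equals $j(P,Q)$ times a globally defined analytic function. The identity therefore holds on the whole product. Its left side is nonzero at $(P_*,Q_*)$, so $j(P_*,Q_*)\ne0$.

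The rectangle attached to any point of $A\times B$ thus contains $A\times B$, and by symmetry equals it. Definability follows from Section 2.2. ∎

### A.3 Charts with bounded derivatives

**Lemma A.2.** For every $M$, finitely many injective definable maps $(0,1)^{2n+2\ell}\to\Lambda$ of the form (A.2) are bounded in $C^M$ and have disjoint images covering almost all of $\Lambda$.

*Proof.* We first show by induction on $q$ that the images in Theorem 2.2 can be made disjoint. From the domain of each $\phi$, remove the points mapped into earlier images. Decompose the rest into cells and keep the open ones. Each consists of the points lying between two graphs $g_1<g_2$ over the image of a definable cellular map $\tau$ of $(0,1)^{q-1}$. Apply the inductive statement to $(\tau,g_1\circ\tau,g_2\circ\tau)$, interpolate linearly between the graphs, and compose with $\phi$.

Now choose a definable set $W$ of representatives of the rectangles $A_w\times B_w$. It has dimension $2n$. Decompose $\{(w,P):P\in A_w\}$ and $\{(w,Q):Q\in B_w\}$ into cells over a common cell decomposition of $W$. The fiber products of these cells partition $\Omega$. Those of dimension $2d$ give injective definable maps of the form (A.2), and the others are null.

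For each map, apply the disjoint version of Theorem 2.2 to $P(w,a)$. Then apply it to the resulting $Q(w,b)$. A cellular substitution changes $w$ independently of $a$ and $b$, so it preserves the form (A.2). The second substitution also preserves the bounds obtained in the first. ∎

An injective continuous map of a cube has constant local degree. So $J$ does not change sign on any of these charts, and $|J|=\pm J$ retains the form (A.3).

### A.4 Wave packets

Put $\delta=\lambda^{-1/2}$. By (2.1) we may assume that $\lambda$ is large. Take $\psi_1\in C_c^\infty(\mathbb R^{2d-m})$ with integral one, and $\psi_2\in C_c^\infty(\mathbb R^m)$ equal to one near $0$. Since $H$ is a Schwartz function, the kernels $(1-\psi_2(\rho/\delta))T_\lambda$ are bounded in $C_c^\infty$, and (2.1) covers them.

Multiply the remaining part by
$$1=\delta^{m-2d}\int\psi_1\Big(\frac{x-\bar x}\delta,\frac{y''-\bar y''}\delta\Big)\,d\bar x\,d\bar y'',$$
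and complete $(\bar x,\bar y'')$ to a point $(\bar x,\bar y)\in S$. The variables $u=(x-\bar x)/\delta$ and $v=(y-\bar y)/\delta$ are bounded on the support of the integrand. By Taylor's formula, $\lambda\theta\cdot\rho(x,y)$ differs from $\lambda\xi\cdot(x-\bar x)-\lambda\eta\cdot(y-\bar y)$ by a function of $(\kappa,u,v)$ whose derivatives are bounded uniformly in $\delta$. Therefore
$$\psi_2(\rho/\delta)\,T_\lambda(x,y)=\delta^{m-2d}\int_\Lambda\Psi_\delta(\kappa,u,v)\,e^{i\lambda\xi\cdot(x-\bar x)}e^{-i\lambda\eta\cdot(y-\bar y)}\,d\kappa,$$
with $\Psi_\delta$ bounded in $C_c^\infty(\mathbb R^{4d})$.

Expand $\Psi_\delta$ in a Fourier series, multiplied by fixed cutoffs in $u$ and $v$. The coefficients decay rapidly, uniformly in $\delta$. Every component of $\kappa$ depends on $P$ alone or on $Q$ alone, so each mode is a product $\Psi_1(P,u)\Psi_2(Q,v)$. On one chart of Lemma A.2, one mode contributes, up to sign,
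$$K(x,y)=\delta^{m-2d}\iiint J(w,a,b)\,\varphi_1(w,a,x)\,\varphi_2(w,b,y)\,dw\,da\,db.\tag{A.4}$$
Here $\varphi_1=\Psi_1(P,u)e^{i\lambda\xi\cdot(x-\bar x)}$ and $\varphi_2=\Psi_2(Q,v)e^{-i\lambda\eta\cdot(y-\bar y)}$. In particular,
$$|\varphi_1|\le\mathbf 1_{\{|x-\bar x(w,a)|\le C\delta\}},\qquad|\varphi_2|\le\mathbf 1_{\{|y-\bar y(w,b)|\le C\delta\}}.\tag{A.5}$$

### A.5 The norm bound

We show that (A.5) alone implies $\gamma(K)\le C\delta^{-r}$.

Let $D_1(w,a)$ be the sum of the absolute values of the $d\times d$ minors of $\partial\bar x/\partial(w,a)$. Let $G_1(w,a)$ be the same sum for the $\ell\times\ell$ minors of $\partial\bar x/\partial a$, with $G_1=1$ if $\ell=0$. Define $D_2,G_2$ from $\bar y(w,b)$ in the same way.

In the $b$-columns of $J$, only the rows $\bar y''$ are nonzero. Expanding along these columns and then along the rows $\bar x$ gives $|J|\le CD_1G_2$. Using $\tilde\kappa$ instead gives $|J|\le CG_1D_2$. Hence
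$$J=\sqrt{D_1G_1}\;J_0\;\sqrt{D_2G_2},\qquad|J_0|\le C,$$
where we set $J_0=0$ when either weight vanishes.

For fixed $w$, the kernel $J_0(w,\cdot,\cdot)$ has rank at most $4^d$. Choose a submatrix of that rank whose determinant is at least half the supremum in absolute value. Cramer's rule gives
$$J_0(w,a,b)=\sum_ic_i(w,a)\,J_0(w,a_i(w),b),\qquad|c_i|\le2.$$
The choice can be made definably, and hence measurably, in $w$.

The area formula and the uniform bound on the number of isolated preimages give
$$\sup_w\int G_1\mathbf 1_{\{|x-\bar x|\le C\delta\}}\,da\le C\delta^\ell,\qquad\iint D_1\mathbf 1_{\{|x-\bar x|\le C\delta\}}\,da\,dw\le C\delta^d.$$
For the second bound, treat each minor separately and freeze the variables it does not differentiate. By Cauchy–Schwarz, the functions $\alpha_i(w,x)=\int c_i\sqrt{D_1G_1}\,\varphi_1\,da$ satisfy
$$\sum_i\int|\alpha_i(w,x)|^2\,dw\le C\delta^{d+\ell}.$$
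The same holds for $\beta_i(w,y)=\int J_0(w,a_i(w),b)\sqrt{D_2G_2}\,\varphi_2\,db$. Since $K=\delta^{m-2d}\sum_i\int\alpha_i\beta_i\,dw$, we obtain
$$\gamma(K)\le C\delta^{m-d+\ell}=C\delta^{-r}.$$
Summing over charts and modes proves the first estimate of the proposition.

### A.6 The rank bound

Fix $M$, and take charts bounded in $C^{M+2d+2}$. By (A.1),
$$\zeta:=\xi\cdot\partial_w\bar x=\eta\cdot\partial_w\bar y.$$
The first expression is independent of $b$ and the second is independent of $a$. So $\zeta$ depends only on $w$.

Divide the $w$-cube into $O((t/\delta)^{2n})$ cubes of side at most $\delta/t$. On the cube with center $w_0$, the phase of $e^{i\lambda\zeta(w_0)\cdot w}\varphi_1$ has $w$-gradient
$$\lambda\big[\partial_w\xi\cdot(x-\bar x)+\zeta(w_0)-\zeta(w)\big]=O(\delta^{-1})$$
on the support. Its higher derivatives are $O(\delta^{-2})$. Hence the $w$-derivatives of order $M$ of $e^{i\lambda\zeta(w_0)\cdot w}\varphi_1$ are $O(\delta^{-M})$.

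Replace this function by its Taylor polynomial in $w$ of degree less than $M$. The change in $\varphi_1$ is $O(t^{-M})$ times a function satisfying (A.5), with a larger $C$. By Section A.5, it changes $K$ by $O(t^{-M}\delta^{-r})$ in the norm $\gamma$.

Next replace each $f_I(w,a)$ in (A.3) by its Taylor polynomial in $w$ of degree less than $M+2d$. By the triangle inequality in (A.4), this changes $K$ by $O(\delta^{m-2d}(\delta/t)^{M+2d})=O(t^{-M})$.

As a function of $x$, the contribution of each cube now lies in a fixed space of dimension at most $C_M$. The total rank is at most $C_Mt^{2n}\lambda^n$.

The error constants grow polynomially in the index of the Fourier mode, so they are summable against the coefficients. Approximate the $O(t^{4d})$ modes with index of size at most $t$, and discard the others using Section A.5. This gives rank $C_Mt^{6d}\lambda^n$ and error $C_Mt^{-M}\lambda^{r/2}$. Since $M$ is arbitrary, the second estimate follows after renaming $t$. Bounded values of $t$ are covered by the first estimate. ∎

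## B Existence and upper bounds

Away from the origin, $\hat h$ is smooth and homogeneous of degree $-p-m$. A dyadic partition of frequency space gives
$$h(u)=h_0(u)+\sum_{j\ge1}2^{-jp}H(2^ju),$$
with $h_0$ smooth and $\hat H\in C_c^\infty$. By a partition of unity, $k$ is therefore, on $\mathcal D\times\mathcal D$, a finite sum of smooth kernels and kernels of the form
$$\sum_{j\ge1}2^{-jp}T_{2^j},\qquad |T_{2^j}|\le C.\tag{B.1}$$

If $2p>r$, Proposition 3.3 shows that (B.1) has finite norm $\gamma$. Lemma 2.1(ii) then gives the sufficiency in Theorem 3.2(ii).

For Theorem 3.4(ii), we split each piece as $F+R+E$ with $\operatorname{rank}F\le Cs$. Recall that $n=m+r$.

- For a smooth piece, (2.1) gives $E=0$ and $\gamma(R)\le C_Ms^{-M}$.
- If $2p>r$, choose $j_0$ with $2^{j_0n}\asymp s$. For $j\le j_0$, apply Proposition 3.3 with $t=2^{(j_0-j)n/2}$ and $M$ large. The ranks sum to $O(s)$. Put the approximation errors and all scales $j>j_0$ into $R$. Then $E=0$ and $\gamma(R)\le Cs^{(r/2-p)/n}$.
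- If $2p\le r$, choose $j_1$ with $2^{j_1r}\asymp s$. Put the scales $j\le j_1$ into $R$ and the others into $E$. Then $|E|\le Cs^{-p/r}$. Also $\gamma(R)\le C\log s$ if $2p=r$, and $\gamma(R)\le Cs^{1/2-p/r}$ if $2p<r$.

Add the pieces and take real symmetric parts. This multiplies the rank by at most four and increases neither norm. Each product $g^\pm(x)g^\pm(y)$ has variance at most $2R_\pm(x,x)R_\pm(y,y)$. So Algorithm 1 has mean $k-E$ and root mean square error at most
$$\sup|E|+4\gamma(R)/\sqrt s.$$
Rescaling $s$ by a constant completes the proof. ∎

## C Obstruction and lower bounds

### C.1 Test kernels

Shrink $S$ so that $k_1\neq0$ on it, and let $O\subset S$ be any nonempty open set. Since $h$ is not a polynomial, $\hat h$ is nonzero on an open cone. By density we can choose $z\in O$ and $\theta_0\ne0$ with $\operatorname{rank}\mathcal B_{z,\theta_0}=r$ and $\hat h(-\theta_0)\ne0$.

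Choose $r$-dimensional subspaces of $\ker\rho_x$ and $\ker\rho_y$ on which this form is nondegenerate. Add to each an $m$-dimensional complement of the corresponding kernel. Restrict $x$ and $y$ to small cubes $U',V'$ through the two components of $z$ in these directions. The cubes have dimension $n=m+r$, and the bordered matrix of the restricted $\rho$ is invertible at $(z,\theta_0)$. Write $\langle K,A\rangle=\int_{U'\times V'}KA$.

Take $\sigma\in C_c^\infty$ supported near $\theta_0$ such that $\psi(u)=\int e^{i\theta\cdot u}\sigma(\theta)\,d\theta$ satisfies $\int h\psi=1$. Take a cutoff $\chi\ge0$ supported near $z$, with $\chi(z)>0$. Define
$$A_j=2^{j(m+r/2)}\chi\,\psi(2^j\rho)=\chi\int e^{i\theta\cdot\rho}\,2^{jr/2}\sigma(2^{-j}\theta)\,d\theta.$$
For every finite set $\mathcal J$ of positive integers,
$$\|A_j\|_{L^1}\le C2^{jr/2},\qquad\Big\|\sum_{j\in\mathcal J}A_j\Big\|_{\rm op}\le C,\qquad\langle k,A_j\rangle=(c_0+o(1))\,2^{j(r/2-p)},\tag{C.1}$$
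with $c_0\ne0$.

The first bound holds because $\rho$ is a submersion, and the second is Theorem 2.3. For the third, let $\mu_i\in C_c^\infty(\mathbb R^m)$ be the density of the pushforward of $\chi k_i\,dx\,dy$ under $\rho$. Then
$$2^{-jr/2}\langle k,A_j\rangle=\int\mu_0(2^{-j}u)\psi(u)\,du+2^{-jp}\int\mu_1(2^{-j}u)h(u)\psi(u)\,du.$$
The first integral decays faster than any power of $2^{-j}$, since all moments of $\psi$ vanish. The second tends to $c_0=\mu_1(0)\ne0$.

### C.2 Proof of Theorem 3.2(i)

Suppose that $k=k_+-k_-$, and let $\mathcal X_N=\{x:k_+(x,x)+k_-(x,x)\le N\}$. Any $q\times q$ matrix $[k(x_i,y_l)]$ with all points in $\mathcal X_N$ is a product of two factors of Frobenius norm at most $\sqrt{Nq}$. So its trace norm is at most $Nq$. By continuity of $k$, the same holds for points in the closure of $\mathcal X_N$.

The sets $S\cap(\mathcal X_N\times\mathcal X_N)$ cover $S$. By Baire's theorem, one of them is dense in a nonempty open set $O\subset S$. Both projections of $S$ to $\mathcal X$ are submersions. The projections of $O$ are therefore open, and they lie in the closure of $\mathcal X_N$.

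Apply Section C.1 to this $O$, with $U'$ and $V'$ inside those projections. Approximation on regular grids shows that $k$ defines a trace class operator from $L^2(V')$ to $L^2(U')$. Hence $\langle k,\sum_{j\le q}A_j\rangle$ is bounded in $q$. If $2p\le r$, this contradicts (C.1). ∎

### C.3 Proof of Theorem 3.4(i)

Carry out Section C.1 inside $\mathcal D\times\mathcal D$. Let $\tilde k$ have $s$ features and root mean square error at most $\varepsilon$ at every pair. Multiply $k$ and $\tilde k$ by a product cutoff $\chi_1(x)\chi_2(y)$ that is supported in $U'\times V'$ and equals one on $\operatorname{supp}\chi$. We keep the same names.

For a large constant $D$, let $\lambda_0=2^{j_0}$ be the least power of two with $\lambda_0\ge Ds^{1/n}$. Put $A=\sum_{j\in\mathcal J}A_j$, where
$$\mathcal J=\{j_0\}\ \text{ if }2p>r,\qquad\mathcal J=\{j:\lambda_0\le2^j\le s^{1/r}\}\ \text{ if }2p\le r.$$
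For large $s$ we have $j_0\in\mathcal J$ and $\|A\|_{L^1}\le C\sqrt s$.

Let $\Pi$ be the projection, in the variable $x\in U'$, onto Fourier frequencies of size at most $c\lambda_0$. The gradient $\rho_x^\top\theta$ is bounded away from zero for $\theta\in\operatorname{supp}\sigma$. For small $c$, integration by parts therefore gives $\|\Pi A\|_{L^2}\le C_M\lambda_0^{-M}$.

On $U'\times V'$, the derivatives of order $M$ of $T_{2^j}$ have $L^2$ norm $O(2^{jM-jm/2})$. So (B.1) gives, for large $M$,
$$\|(I-\Pi)k\|_{L^2}\le C\sum_{j\ge0}2^{-j(p+m/2)}\min\{1,(2^j/\lambda_0)^M\}\le C\lambda_0^{-p-m/2}.$$

Now write
$$\langle k,A\rangle=\langle k-\tilde k,A\rangle+\langle(I-\Pi)\tilde k,A\rangle+\langle\tilde k,\Pi A\rangle.$$
The kernel $(I-\Pi)\tilde k$ has rank at most $s$, so its trace norm is at most $\sqrt s$ times its $L^2$ norm. Take absolute values and expectations, and use (C.1):
$$c\sum_{j\in\mathcal J}2^{j(r/2-p)}\le C\sqrt s\,\varepsilon+C\sqrt s\,\lambda_0^{-p-m/2}+C_M\lambda_0^{-M}.$$
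The middle term on the right is at most $CD^{-n/2}\lambda_0^{r/2-p}$. For $D$, $M$ and $s$ large, the left side absorbs the last two terms. Hence
$$\varepsilon\ge c\,s^{-1/2}\sum_{j\in\mathcal J}2^{j(r/2-p)}\asymp\mathcal E_{p,m,r}(s).\qquad∎$$

## D Proof of Theorem 4.2

We use the standard structure theory [27, Chapter VII]. Write $\mathcal X=G/K$, with base point $o$, maximal abelian subspace $\mathfrak a$, and root spaces $\mathfrak p_\alpha$ of dimension $m_\alpha$. Sums below run over positive roots. Let $\Gamma=\{Z\in\mathfrak a:\operatorname{Exp}Z=o\}$. By [28], $\operatorname{dist}(o,\operatorname{Exp}Z)=\operatorname{dist}(Z,\Gamma)$ for $Z\in\mathfrak a$.

**The singularity.** Let $v$ be a shortest nonzero vector of $\Gamma$. Near $v/2$, the nearest lattice point is $0$ or $v$. Choose a generic $Z_0\in v/2+v^\perp$ near $v/2$. All roots in $\Sigma_0=\{\alpha:\alpha(Z_0)\in\pi\mathbb Z\}$ are then parallel to $v$.

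A slice for the action of $G$ at $(o,\operatorname{Exp}Z_0)$ is $v^\perp\oplus\mathcal N$, where $\mathcal N=\mathbb Rv\oplus\sum_{\Sigma_0}\mathfrak p_\alpha$. The identity component of the stabilizer fixes $v^\perp$ and rotates each $u\in\mathcal N$ into $\mathbb Rv$. In analytic slice coordinates $(Z',u)$,
$$\operatorname{dist}^2=\|Z_0-v/2+Z'\|^2+(\|v\|/2-\|u\|)^2.$$
Split the exponential into its even and odd parts in $\|u\|$. This gives (3.1) with $\rho=u$, $h(u)=\|u\|$, $p=1$ and $m=\dim\mathcal N$. The set $S=\{u=0\}$ is locally $G$-invariant and $G$ is transitive, so $\rho_x$ and $\rho_y$ have rank $m$.

**Its curvature.** Take the conormal covector with $\eta=v$. Invariance gives $\xi=\operatorname{Ad}(\exp Z_0)v=v$. The image of $dP$ at this point contains the tangent space of the cone over the orbit $G\cdot(o,v)\subset T^*\mathcal X$. That cone has dimension $d+1+\sum_{\alpha(v)\ne0}m_\alpha$. By Section A.1, $dP$ has rank at most $d+m+r$. Therefore
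$$r\ge\sum_{\alpha(v)\ne0,\ \alpha\notin\Sigma_0}m_\alpha.\tag{D.1}$$

**Higher rank.** If $\dim\mathfrak a\ge2$, irreducibility gives a root that is neither parallel nor orthogonal to $v$. Irreducibility of the Weyl group also makes $\sum\alpha(v)\alpha$ a multiple of $v$. Projecting this sum onto $v^\perp$ shows that there are at least two such positive roots. So $r\ge2$, and Theorem 3.2(i) applies.

**Rank one.** For a projective space $\mathbb{KP}^q$ with $q\ge2$, the right side of (D.1) is $(q-1)\dim_{\mathbb R}\mathbb K$. This is at least two except for $\mathbb{RP}^2$. On $\mathbb{RP}^2$, all singularities have $p=m=1$ and $r\le d-m=1$. On a sphere, the singularities are the antipodal pairs, and they have type $(1,d,0)$. In these two cases Theorem 3.2(ii) gives a positive decomposition. ∎
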